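# THE k NEAREST NEIGHBORS AND THE k NEAREST SURVIVORS: UNIVERSAL L¹ CONSISTENCY OF CONDITIONAL HAZARD ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

• We ask whether $k$ nearest neighbors ($k$-NN) estimation of the conditional hazard function is consistent for every distribution, when the absolute error is integrated over the whole life of a new individual. The answer is no, already for a real covariate and uncensored data: for deterministic $k\to\infty$ with $k/n\to0$, no symmetric function of the lifetimes of the $k$ neighbors has this property. We then replace each neighbor who dies or is censored by the next nearest survivor. In finite dimension, with a time bandwidth $g\to0$ such that $kg\to\infty$, the resulting estimator is universally consistent under conditionally independent censoring if and only if its time kernel (a bounded density with compact support) uses only the past. For such a kernel and nondecreasing $k$, the convergence is almost complete for every distribution if and only if $\liminf k/\log n>0$. The same method gives a universally consistent estimator for functional data in any separable semi-metric space.

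**Key-Words:**

• *conditional hazard function; $k$-NN estimator; universal consistency; almost complete convergence; censored data; functional data.*

**AMS Subject Classification:**

• 62G05, 62G20, 62N02.

## 1. INTRODUCTION

The conditional hazard function gives, at each age, the risk run by an individual with known characteristics who is still alive.

Its nonparametric estimation grew out of the work of Watson and Leadbetter ([20]) and Ramlau-Hansen ([17]). For vector covariates, see Beran ([3]), McKeague and Utikal ([15]), Li and Doss ([14]), Van Keilegom and Veraverbeke ([19]), Comte *et al.* ([6]) and, recently, Aurouet and Patilea ([2]). Functional covariates were treated with a fixed bandwidth by Ferraty *et al.* ([9]) and Quintela-del-Río ([16]). Attouch and Belabed ([1]) introduced the $k$-NN version, studied it at a fixed point, and found it numerically more robust than the kernel method on heterogeneous data. Chen ([5]) obtained finite-sample bounds for $k$-NN survival and cumulative hazard estimators in metric spaces. These results assume a regular model and concern ages at which a positive fraction of the population remains at risk.

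In regression, the robustness of the $k$-NN method is a theorem: Stone ([18]) proved its consistency for every distribution in finite dimension. Devroye *et al.* ([7]) gave the strong version, and Kohler *et al.* ([13]) treated censored responses. In infinite dimension the property can fail, see Cérou and Guyader ([4]) and Györfi *et al.* ([11]).

It is therefore natural to ask whether the robustness observed in [1] is also a theorem. Is the $k$-NN hazard estimator consistent however heterogeneous the data are? To our knowledge, the question has not been studied. We measure the error over the whole life of a new individual, in the $L^1$ norm for which every hazard function has norm at most one.

The answer is negative on the real line, where Stone's theorem holds. The reason is that an individual can systematically outlive its neighbors. We construct distributions under which the lifetimes of the neighbors look like an ordinary uniform sample, while the individual reaches the end of their range, where their cumulative hazard is infinite. This defeats every symmetric function of these lifetimes, for every deterministic $k\to\infty$ with $k/n\to0$. In finite dimension, universal consistency is restored by choosing the neighbors among the survivors at each age and by smoothing over past ages only. The second requirement is necessary for this estimator, so symmetric time kernels are excluded. The positive results need no smoothness, no time horizon and no restriction on the amount of censoring.

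Section 2 defines the error and the estimators, and Section 3 states the main results. Section 4 applies them to the kernel method and to functional covariates. Section 5 collects the tools, and the Appendix contains the proofs.

## 2. MODELS AND ESTIMATORS

Let $(\mathcal E,d)$ be a separable semi-metric space with its Borel $\sigma$-field. Let $(X_i,Y_i,C_i)_{1\le i\le n}$ be independent copies of a new individual $(X,Y,C)$, who is independent of them. The lifetime $Y>0$ has a conditional density $f^x$ and distribution function $F^x$ given $X=x$. The censoring time $C\in(0,\infty]$ is conditionally independent of $Y$ given $X$. "Every distribution" means every distribution with these properties.

We observe $X_i$, $T_i=\min(Y_i,C_i)$ and $\delta_i=\mathbf 1_{\{Y_i\le C_i\}}$. Individual $i$ is a *survivor* at age $t$ if $T_i\ge t$. With $0/0=0$ throughout, the target is

$$h(x,t)=h^x(t)=\frac{f^x(t)}{1-F^x(t)} .$$

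Put $\nu_t(A)=\mathbb P(X\in A,\ T\ge t)$ and

$$\|u\|=\int_0^\infty\!\!\int|u(x,t)|\,\nu_t(dx)\,dt,\qquad J_n=\|\widehat h-h\| . \tag{2.1}$$

Thus $J_n$ is the mean of $\int_0^T|\widehat h^X(t)-h^X(t)|\,dt$ given the sample. Without censoring, and if $f^x>0$, it is also the mean of $|\widehat h^X(Y)/h^X(Y)-1|$. It is a relative version of the test criterion of [1], which evaluates the estimator at each test individual's own lifetime. Since $\|h\|=\mathbb P(\delta=1)\le1$, no integrability assumption is needed, and

$$J_n\ge\|\widehat h\|-1 . \tag{2.2}$$

An estimator is *universally consistent* if $\mathbb EJ_n\to0$ for every distribution. We write $J_n\to0$ almost completely (a.co.) if $\sum_n\mathbb P(J_n>\epsilon)<\infty$ for all $\epsilon>0$.

Ties are broken as in [7]. Every individual, including the new one, receives an independent uniform label in $[0,1]$. We regard it as part of the covariate, so that $\nu_t$ integrates over it. We write $x'\prec_x x''$ if $d(x,x')<d(x,x'')$, or if these distances are equal and the label of $x'$ is closer to that of $x$. The word "nearest" refers to this order, in which ties have probability zero.

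Let $\rho$ be a probability density, $R$ its distribution function, $g=g_n$ a bandwidth and $\rho_g(s)=\rho(s/g)/g$. For uncensored data, consider

$$\widehat h^x(t)=\frac{\sum_i w_i(x)\,\rho_g(t-Y_i)}{a_n+1-\sum_i w_i(x)\,R\big((t-Y_i)/g\big)} , \tag{2.3}$$

where the $w_i(x)$ are probability weights carried by the $k=k_n$ nearest neighbors of $x$. The estimator of [1] has kernel weights and $a_n=0$. Taking $a_n>0$ protects the denominator.

We call *$k$-NN rule* any estimator

$$\widehat h^x(t)=\Psi_n\big(t;\,Y_{(1)}(x),\dots,Y_{(k)}(x)\big), \tag{2.4}$$

where the $Y_{(j)}(x)$ are the lifetimes of the $k$ nearest neighbors, and $\Psi_n\ge0$ is Borel and symmetric in them. This class contains (2.3) with equal weights and the smoothed Nelson–Aalen estimator of the neighbors. It allows any truncation, and any time bandwidth computed symmetrically from their lifetimes.

Finally, let $W_i(x,t)\ge0$ be measurable functions of $x$, of $X_1,\dots,X_n$ and of the set of survivors at age $t$. Suppose that $\sum_iW_i\le1$ and that $W_i(x,t)=0$ when $T_i<t$. Define

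$$\widehat h^x(t)=\sum_{i=1}^n\delta_i\,W_i(x,T_i)\,\rho_g(t-T_i). \tag{2.5}$$

The *$k$ nearest survivors estimator* corresponds to

$$W_i(x,t)=\frac1k\,\mathbf 1\{i\text{ is among the }k\text{ survivors at age }t\text{ nearest to }x\}. \tag{2.6}$$

When fewer than $k$ survivors remain, each has weight $1/k$. Local weights which follow the risk set belong to the counting process approach of [15] and [14], and we claim no novelty for that idea.

## 3. ASYMPTOTIC PROPERTIES

We shall use the following hypotheses. All tuning sequences are deterministic.

**(H1)** $\rho$ is a bounded density vanishing outside $[-1,1]$, $0<g_n\le1$ and $g_n\to0$.

**(H2)** $\rho=0$ almost everywhere on $(-1,0)$.

**(H3)** $1\le k_n\le n$, $k_n\to\infty$ and $k_n/n\to0$.

**(H4)** $\mathcal E$ is a normed space of finite dimension $p\ge1$.

Hypothesis (H2) says that the estimate at age $t$ uses only earlier deaths.

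### 3.1. The k nearest neighbors

**Theorem 3.1.** *Let $\mathcal E=\mathbb R$, without censoring, and assume (H3). No $k$-NN rule (2.4) is universally consistent.*

*More precisely, suppose that $J_n\to0$ in probability whenever $X$ is uniform on $[0,1]$ and $Y$ is independent of $X$ and uniform on a subinterval of $[0,1]$. Then there is a distribution of $(X,Y)$, with a density on $[0,1]\times[0,2]$, for which $J_n\to\infty$ almost surely along a deterministic subsequence.*

The counterexample is assembled from *staircases*. Given $I=[x_0,x_0+|I|]$, an integer $n$ and a real $m\ge1$, the $(n,m)$-staircase on $I$ is the law of

$$X=x_0+|I|\,2^{\,n(V-m)},\qquad Y=\{V\}+\xi/n .$$

Here $V$ and $\xi$ are independent and uniform on $[0,m]$ and $[0,1]$ respectively, and $\{V\}$ is the fractional part of $V$.

**Proof:** For $j\ge1$, let $I_j=[2\cdot4^{-j},3\cdot4^{-j}]$. Every other interval of this family is at distance more than $|I_j|$ from $I_j$. Apply Lemma 3.2 below to $I_j$, with $\epsilon=\eta=2^{-j}$ and $L=4^j$. This gives parameters $(n_j,m_j)$, and we may take $n_j$ increasing. Mix the corresponding staircases with weights $2^{-j}$. By (2.2) and the Borel–Cantelli lemma, almost surely $J_{n_j}\ge2^{j-4}-1$ for all large $j$. □

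**Lemma 3.1.** *Under the hypotheses of the second assertion of Theorem 3.1, let $Y'_1,\dots,Y'_k$ be independent and uniform on $[a,b]\subset[0,1]$. For every $L>0$,*

$$q_n(a,b,L):=\mathbb P\Big(\int_0^b\Psi_n(t;Y'_1,\dots,Y'_k)\,dt\le L\Big)\longrightarrow0 .$$

**Lemma 3.2.** *Under the same hypotheses, fix $I$, $L>0$ and $\epsilon,\eta\in(0,1)$. For all large $n$ there is $m$ with the following property. If the distribution gives weight $\epsilon$ to the $(n,m)$-staircase on $I$, and otherwise places $X$ at distance at least $|I|$ from $I$, then, at sample size $n$,*

$$\mathbb P\big(\|\widehat h\|<L\epsilon/16\big)\le\eta .$$

Unequal weights do not rescue (2.3), even when the conditional density is Lipschitz and the hazard is bounded.

**Proposition 3.1.** *Assume (H1), (H3) and $0\le a_n\to0$. Let $Y=1+\log X+\xi$, where $\xi$ is independent of $X$ and has density $se^{-s}$ on $(0,\infty)$. There is a positive smooth density for $X$ on $(1,\infty)$ such that the estimator (2.3) satisfies $\mathbb EJ_n\to\infty$, whatever its weights.*

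These results do not contradict pointwise convergence. The divergence comes from sets of covariates whose probabilities tend to zero too slowly.

### 3.2. A consistency criterion

Stone's conditions have to be imposed among the survivors, at each age.

**(W1)** There is $c<\infty$ such that, for all $n$, all $t>0$ and all Borel $u\ge0$,
$$\mathbb E\Big[\mathbf 1_{\{T\ge t\}}\sum_iW_i(X,t)\,u(X_i)\Big]\le c\,\mathbb E\big[\mathbf 1_{\{T\ge t\}}u(X)\big].$$

**(W2)** For all $t,\eta>0$, $\ \mathbb E\big[\mathbf 1_{\{T\ge t\}}\big(1-\sum_iW_i(X,t)\mathbf 1_{\{d(X,X_i)\le\eta\}}\big)\big]\to0$.

**(W3)** For all $t,\eta>0$, $\ \mathbb P\big(T\ge t,\ \max_iW_i(X,t)>\eta g_n\big)\to0$.

**Theorem 3.2.** *In any separable semi-metric space, under (H1), (H2) and (W1)–(W3), the estimator (2.5) satisfies $\mathbb EJ_n\to0$.*

**Proof:** Define

$$Su(x,t)=\int_0^\infty\rho_g(t-s)\,u(x,s)\,ds,\qquad Wu(x,t)=\sum_iW_i(x,t)\,u(X_i,t),$$

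$$M_i(t)=\delta_i\mathbf 1_{\{T_i\le t\}}-\int_0^{t\wedge T_i}h(X_i,s)\,ds,\qquad Z(x,t)=\sum_i\int\rho_g(t-s)\,W_i(x,s)\,dM_i(s).$$

The measures $\nu_t$ decrease with $t$, so (H2) gives

$$\int\rho_g(t-s)\,\nu_t(\cdot)\,dt\le\nu_s(\cdot),\qquad\text{and hence}\qquad\|Su\|\le\|u\| . \tag{3.1}$$

Since $\widehat h=SWh+Z$,

$$J_n\le\|Sh-h\|+\|Wh-h\|+\|Z\| . \tag{3.2}$$

The next two lemmas treat these terms. □

**Lemma 3.3.** *Under the hypotheses of Theorem 3.2, $\|Sh-h\|\to0$ and $\mathbb E\|Wh-h\|\to0$.*

**Lemma 3.4.** *Under the hypotheses of Theorem 3.2, $\mathbb E\|Z\|\to0$.*

### 3.3. The k nearest survivors

**Theorem 3.3.** *Assume (H1), (H3), (H4) and $k_ng_n\to\infty$, and consider the $k$ nearest survivors estimator.*

*(i) It is universally consistent if and only if (H2) holds.*

*(ii) Suppose that (H2) holds and that $k_n$ is nondecreasing. Then $J_n\to0$ a.co. for every distribution if and only if*

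$$\liminf_{n\to\infty}\frac{k_n}{\log n}>0 . \tag{3.3}$$

Condition (3.3) is weaker than the customary $k_n/\log n\to\infty$, and no logarithmic condition is placed on $k_ng_n$.

**Proof:** Part (i) follows from Theorem 3.2 and Lemmas 3.5 and 3.6. Part (ii) follows from (3.2) and Lemmas 3.3, 3.8 and 3.9. □

The next five lemmas concern the weights (2.6), under (H1), (H3), (H4) and $k_ng_n\to\infty$.

**Lemma 3.5.** *Conditions (W1)–(W3) hold for every distribution.*

**Lemma 3.6.** *If (H2) fails, then $\limsup\mathbb EJ_n=\infty$ for some uncensored $Y\in[1,2]$ independent of $X$.*

**Lemma 3.7.** *Let $\ell_i(t)=n\int W_i(x,t)\,\nu_t(dx)$. Under (3.3), there is $\lambda<\infty$ such that the events $\Omega_n=\{\ell_i(t)\le\lambda\text{ for all }i\le n,\ t>0\}$ satisfy $\sum_n\mathbb P(\Omega_n^c)<\infty$.*

**Lemma 3.8.** *Under (H2) and (3.3), $\|Wh-h\|+\|Z\|\to0$ a.co.*

**Lemma 3.9.** *If (H2) holds, $k_n$ is nondecreasing and (3.3) fails, then $\sum_n\mathbb P(J_n\ge1)=\infty$ for some bounded uncensored pair $(X,Y)$.*

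## 4. APPLICATIONS

### 4.1. Comparison with the kernel method

Let $K$ be Borel, with $\kappa\mathbf 1_{[0,\kappa]}\le K\le\mathbf 1_{[0,1]}$ for some $\kappa\in(0,1]$. Up to a constant factor, this includes the quadratic kernel used in [1]. The weights

$$W_i(x,t)=\frac{\mathbf 1_{\{T_i\ge t\}}K\big(d(x,X_i)/r_n\big)}{\sum_j\mathbf 1_{\{T_j\ge t\}}K\big(d(x,X_j)/r_n\big)}$$

turn (2.5) into the smoothed Beran estimator (see [15], [19]).

**Corollary 4.1.** *Under (H1), (H2) and (H4), this estimator is universally consistent if $r_n\to0$ and $nr_n^pg_n\to\infty$.*

For $K=\mathbf 1_{[0,1]}$ and uncensored data, the estimator applies a symmetric function to the lifetimes found in a ball of fixed radius. By Theorem 3.1, the same function applied to the $k$ nearest neighbors is not universally consistent. In this precise sense, the kernel method is the more robust of the two.

### 4.2. Functional covariates

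Theorem 3.3 covers semi-metrics based on finitely many fixed coordinates of a curve, the target being the hazard given these coordinates. To reach the hazard given the whole curve, we borrow the nearest prototype idea of Györfi and Weiss ([12]).

Let $(e_j)$ be a dense sequence in $\mathcal E$. Divide $\mathcal E$ into cells by assigning each point to the closest of $e_1,\dots,e_{m_n}$, with ties going to the lowest index. Let $W_i(x,t)$ be the uniform probability weights on the survivors at age $t$ in the cell of $x$, and zero if there are none.

**Corollary 4.2.** *Assume (H1), (H2), $m_n\to\infty$ and $ng_n/m_n\to\infty$. With these weights, the estimator (2.5) is universally consistent in every separable semi-metric space, in particular in $L^2[0,1]$ and $C[0,1]$.*

## 5. GENERAL TECHNICAL TOOLS

The first two lemmas are versions of arguments in [18] and [7].

**Lemma 5.1.** *Under (H4), there is an integer $\gamma$ with the following property. For each labelled point $z$, the other labelled points split into at most $\gamma$ Borel sets, called cones, such that for $x,x'$ in the same cone,*

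$$x'\prec_z x\quad\Longrightarrow\quad x'\prec_x z .$$

*Consequently, in a finite configuration without ties, $z$ is among the $k$ nearest neighbors of at most $\gamma k$ other points.*

**Proof:** Place $z$ at the origin and write $|\cdot|$ for the norm. Split the unit sphere into finitely many Borel sets of diameter less than one, and group the nonzero vectors according to their direction. If $x,x'$ are in the same group and $|x'|\le|x|$, then

$$|x-x'|\le|x|-|x'|+|x'|\,\Big|\frac{x}{|x|}-\frac{x'}{|x'|}\Big|<|x| .$$

The points located at the origin form two more cones, according as their label is above or below that of $z$. The implication is immediate for these. Finally, in each cone only the first $k$ points, as seen from $z$, can have $z$ among their $k$ nearest neighbors. □

**Lemma 5.2.**

*(a) Suppose that the weights do not depend on the numbering of the sample. Among $n+1$ individuals, let each survivor in turn act as the new individual and weight the others. If, at each age, almost surely no survivor receives a total weight above $c$, then (W1) holds.*

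*(b) Let $Q_1,\dots,Q_m$ be disjoint Borel sets and $q\ge1$ an integer. The probability that $T\ge t$ and that $X$ lies in some $Q_l$ containing fewer than $q$ sample survivors at age $t$ is at most $mq/(n+1)$.*

**Proof:** For (a), exchange the new individual and individual $i$ in the $i$-th term of (W1). For (b), at most $mq$ of the $n+1$ exchangeable individuals have the stated property relative to the others. □

**Lemma 5.3** (see [10], Chapters 1 and 2). *Consider the filtration generated by the covariates and by the deaths and censorings observed up to age $t$. The $M_i$ are martingales. For bounded predictable processes $\theta_i$, the variable $N=\sum_i\int\theta_i\,dM_i$ satisfies*

$$\mathbb EN=0,\qquad\mathbb EN^2=\mathbb E\sum_i\int_0^{T_i}\theta_i(s)^2\,h(X_i,s)\,ds .$$

The weights $W_i(x,\cdot)$ are predictable because the set of survivors is left-continuous. We also use four classical facts.

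- Burkholder–Davis–Gundy: $\mathbb EN^4\le c_4\,\mathbb E\big(\sum_i\delta_i\theta_i(T_i)^2\big)^2$ for an absolute constant $c_4$.
- Hsu–Robbins: averages of i.i.d. variables with finite variance converge a.co. to their mean.
- Dvoretzky–Kiefer–Wolfowitz: an empirical distribution function converges uniformly a.co.
- Chernoff: a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

## APPENDIX

### Proofs for Section 3.1

**Proof of Lemma 3.1:** Let $X$ be uniform on $[0,1]$, and let $Y$ be independent of $X$ and uniform on $[a,b]$. Put $b'=b-(b-a)e^{-L-1}$. Then $\int_0^{b'}h^x=L+1$, and $\mathbb P(Y\ge t)\ge e^{-L-1}$ for $t\le b'$. So $\int_0^b\widehat h^x\le L$ implies

$$\int_0^\infty|\widehat h^x(t)-h^x(t)|\,\mathbb P(Y\ge t)\,dt\ge e^{-L-1}.$$

Given the sample, the probability that this happens at $x=X$ is therefore at most $\min(1,e^{L+1}J_n)$. The lifetimes of the neighbors of $X$ are independent and uniform on $[a,b]$. Hence $q_n(a,b,L)\le\mathbb E\min(1,e^{L+1}J_n)\to0$. □

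**Proof of Lemma 3.2:** Take $m=wn\epsilon/k$, where $w\in[1/4,1/2]$ will be chosen later. For large $n$ we have $m\ge1$. Let $A$ be the event that the new individual comes from the staircase, with $V<\lfloor m\rfloor$ and $\{V\}\ge3/4$. Then $\mathbb P(A)=\epsilon\lfloor m\rfloor/(4m)\ge\epsilon/8$, and given $A$ the variable $\{V\}$ is uniform on $[3/4,1]$. Fix such a value $V=v$ and put $b=\{v\}$.

*The lifetimes of the predecessors.* Set $D_i=v-V_i$ if individual $i$ comes from the staircase and $V_i<v$, and $D_i=\infty$ otherwise. For $0\le s\le3/4$,

$$\mathbb P(D_i\le s)=s\epsilon/m=sk/(wn).$$

We may thus couple the $D_i$ with independent uniform variables $D_i'$ on $[0,wn/k]$, so that $D_i=D_i'$ whenever either is at most $3/4$. Write the $(k+1)$-th smallest $D'_i$ as $w\beta_n$. The variable $\beta_n$ is $n/k$ times a Beta$(k+1,n-k)$ variable. Its law does not depend on $w$, and $\beta_n\to1$ in probability.

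Suppose that $|\beta_n-1|\le1/2$, and condition on $s=w\beta_n\in[1/8,3/4]$. Call *predecessors* the $k$ individuals with $D_i<s$. Listed by index, their values $D_i$ are independent and uniform on $[0,s]$, and their lifetimes are $b-D_i+\xi_i/n$. The law of each lifetime is within total variation distance $1/(ns)\le8/n$ of the uniform law on $[b-s,b]$.

*The predecessors are the neighbors.* Let $r=X-x_0<|I|$. Staircase individuals with $V_i<v$ are at distance less than $r$ from $X$, and this distance increases with $D_i$. Those with $V_i>v+1/n$, and all individuals outside the staircase, are at distance more than $r$. The probability that some $V_i$ lies in $[v,v+1/n]$ is at most $\epsilon/m\le4k/n$. Outside this event, the predecessors are the $k$ nearest neighbors.

*Choice of $w$.* Since $\Psi_n$ is symmetric and $Y\ge b$, we obtain

$$\mathbb P\Big(\int_0^Y\widehat h^X\le L\ \Big|\ A\Big)\le\mathbb P\big(|\beta_n-1|>\tfrac12\big)+\frac{12k}n+P_n(w), \tag{A.1}$$

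where

$$P_n(w)=4\int_{3/4}^1\mathbb E\big[q_n(b-w\beta_n,b,L);\ |\beta_n-1|\le\tfrac12\big]\,db .$$

If $w$ is uniform on $[1/4,1/2]$ and $\beta\in[1/2,3/2]$ is fixed, then $w\beta$ has density at most 8. The average of $P_n(w)$ over $w$ is therefore at most

$$32\int_{3/4}^1\int_{1/8}^{3/4}q_n(b-s,b,L)\,ds\,db ,$$

which tends to zero by Lemma 3.1 and dominated convergence.

For large $n$, some $w$ thus makes the right side of (A.1) at most $\eta/2$. This choice does not depend on the rest of the distribution. By Markov's inequality, with probability at least $1-\eta$ the sample satisfies $\mathbb P(\int_0^Y\widehat h^X>L\mid A,\text{ sample})\ge1/2$. For such samples, $\|\widehat h\|\ge L\,\mathbb P(A)/2\ge L\epsilon/16$. □

**Proof of Proposition 3.1:** By (2.2) it suffices to show that $\mathbb E\|\widehat h\|\to\infty$. This quantity decreases with $a_n$, so we may replace $a_n$ by $\max(a_n,1/n)$.

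Choose a finite random variable $\Theta\ge1$ with $\mathbb P(\Theta\ge n^3)\ge(\log(1/a_n))^{-1/2}$ for large $n$. Let $\zeta=\log X$ be the product of $\Theta$ and an independent standard exponential variable. Its density is positive, smooth and decreasing, hence at most $1/z$ at the point $z$. Also $\mathbb P(\zeta\ge n^3)\ge e^{-1}\mathbb P(\Theta\ge n^3)$.

Given $\zeta=z\ge n^3$, the following events have probability tending to one, uniformly in $z$:

- no $\zeta_i$ lies in $[z-n,z+1]$, the complement having probability at most $n(n+1)/(n^3-n)$;
- at least $k$ of the $\zeta_i$ are less than $n^3$;
- all $\xi_i$ are at most $n-1$.

Points with $\zeta_i>z+1$ are farther from $X$ than all points with $\zeta_i<z$. On these events, every neighbor therefore has $\zeta_i<z-n$, and so $1\le Y_i\le z\le Y-1$.

The denominator of (2.3) then falls from $1+a_n$ at $t=0$ to $a_n$ at $t=Y$, and the numerator is minus its derivative. Hence $\int_0^Y\widehat h^X=\log(1+1/a_n)$ and

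$$\mathbb E\|\widehat h\|\ge\big(e^{-1}-o(1)\big)\sqrt{\log(1/a_n)}\longrightarrow\infty .\qquad\square$$

### Proofs for Section 3.2

Fix $\epsilon>0$. We have $\|h\|\le1$, and bounded Lipschitz functions are dense in $L^1$ of a finite Borel measure. So there are $\tau,B<\infty$ and a function $\phi$ such that $\|h-\phi\|\le\epsilon$, $\phi=0$ for $t>\tau$, and $\phi$ is bounded by $B$ and $B$-Lipschitz in each variable on $\mathcal E\times[0,\tau]$. In particular $\|h\mathbf 1_{\{t>\tau\}}\|\le\epsilon$. Integrating (W1) in $t$ gives $\mathbb E\|Wu\|\le c\|u\|$.

**Proof of Lemma 3.3:** We have $|S\phi-\phi|\le Bg$ for $g\le t\le\tau$. This difference is at most $2B$ everywhere and vanishes for $t>\tau+g$. By (3.1),

$$\|Sh-h\|\le2\epsilon+(\tau+4)Bg .$$

Next, for $\eta>0$ put

$$G_n(\eta)=\int_0^\tau\!\!\int\Big(1-\sum_iW_i(x,t)\mathbf 1_{\{d(x,X_i)\le\eta\}}\Big)\nu_t(dx)\,dt .$$

Separating the observations within distance $\eta$ of $x$ from the others gives $\|W\phi-\phi\|\le B\tau\eta+2BG_n(\eta)$. Therefore

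$$\|Wh-h\|\le\|W(h-\phi)\|+\epsilon+B\tau\eta+2BG_n(\eta). \tag{A.2}$$

The first term has mean at most $c\epsilon$, and $\mathbb EG_n(\eta)\to0$ by (W2) and dominated convergence. Let $n\to\infty$, then $\eta\to0$, then $\epsilon\to0$. □

**Proof of Lemma 3.4:** Let $W_i'=W_i\mathbf 1_{\{t\le\tau,\ W_i\le\eta g\}}$ and $W_i''=W_i-W_i'$, and split $Z=Z'+Z''$ accordingly. By Lemma 5.3,

$$\mathbb EZ'(x,t)^2=\mathbb E\sum_i\int\rho_g(t-s)^2\,W_i'(x,s)^2\,h(X_i,s)\,ds\le\eta\,\|\rho\|_\infty\,\mathbb E\,SWh(x,t).$$

Since $Z'=0$ for $t>\tau+1$ and $\mathbb E\|SWh\|\le c$, the Cauchy–Schwarz inequality gives

$$\mathbb E\|Z'\|\le\big(c\,\eta\,(\tau+1)\|\rho\|_\infty\big)^{1/2}.$$

The term $Z''$ is the difference of two nonnegative terms with the same mean, one of which is $SW''h$. By (3.1) and $h\le|h-\phi|+|\phi|$,

$$\mathbb E\|Z''\|\le2\,\mathbb E\|W''h\|\le2c\epsilon+2B\int_0^\tau\mathbb P\big(T\ge t,\ \max_iW_i(X,t)>\eta g\big)\,dt .$$

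The integral tends to zero by (W3). Let $n\to\infty$, then $\eta\to0$, then $\epsilon\to0$. □

### Proofs for Section 3.3

**Proof of Lemma 3.5:** Lemma 5.1, applied to the survivors at age $t$, and Lemma 5.2(a) give (W1) with $c=\gamma$. Condition (W3) holds because $W_i\le1/k$ and $kg\to\infty$.

For (W2), fix $\eta,\epsilon'>0$. Choose disjoint Borel sets $Q_1,\dots,Q_m$ of diameter at most $\eta$ with $\mathbb P(X\notin\bigcup Q_l)\le\epsilon'$. If $x$ lies in a set $Q_l$ containing at least $k$ survivors, its weights sum to one and are carried by points within distance $\eta$. By Lemma 5.2(b), the expression in (W2) is at most $\epsilon'+mk/(n+1)$. □

**Proof of Lemma 3.6:** Choose $a\in(0,1)$ with $\alpha=\int_{-1}^{-a}\rho>0$, and an increasing sequence $n_j$ with $\log(n_j/k_{n_j})\ge4^j$. Let $Y$ be independent of $X$ and, with probability $2^{-j}$, uniform on $[2-ag_{n_j},2]$, for $j\ge1$. For $n=n_j$ and $y\in[1,2]$,

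$$\int_0^\infty\rho_g(t-y)\,\mathbb P(Y\ge t)\,dt\ge\alpha\,\mathbb P(Y\ge2-ag)\ge\alpha2^{-j}.$$

Order the sample by nearness to $x$. The $l$-th individual is among the $k$ nearest survivors at its death exactly when its lifetime is among the $k$ largest of the first $l$. This has probability $\min(1,k/l)$. Hence

$$\mathbb E\sum_iW_i(x,Y_i)=1+\sum_{l=k+1}^n\frac1l\ge\log\frac nk .$$

It follows that $\mathbb E\|\widehat h\|\ge\alpha2^j$ for $n=n_j$, and (2.2) concludes the proof. □

**Proof of Lemma 3.7:** For $t>0$, let $s$ be the largest of $0,T_1,\dots,T_n$ which is less than $t$. The survivors at age $t$ are those with $T_l>s$, and $\nu_t\le\nu$, where $\nu=\mathbb P(X\in\cdot\,,T>s)$ with $s$ held fixed. It suffices to examine at most $n(n+1)$ pairs $(i,s)$.

Fix $i$, and fix $s=0$ or $s=T_j$. Condition on observation $i$ and, in the second case, on observation $j$. Let $z=X_i$, $\lambda\ge4\gamma$ and $a=\lambda k/(\gamma n)$. For each cone $\mathcal C$ at $z$, define

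$$\pi(x)=\nu\{x'\in\mathcal C:\ x'\prec_z x\},\qquad\mathcal C_a=\{x\in\mathcal C:\ \pi(x)\le a\}.$$

Ties have $\nu$-measure zero, so $\pi$ carries the restriction of $\nu$ to $\mathcal C$ to Lebesgue measure on $[0,\nu(\mathcal C)]$. Thus $\nu(\mathcal C_a)\le a$, with equality if $\mathcal C_a\ne\mathcal C$.

If $x'\in\mathcal C_a$ and $x\in\mathcal C\setminus\mathcal C_a$, then $x'\prec_z x$, and so $x'\prec_x z$ by Lemma 5.1. Suppose that every $\mathcal C_a\neq\mathcal C$ contains at least $k$ survivors. Then $W_i(\cdot,t)$ vanishes $\nu$-almost everywhere outside the sets $\mathcal C_a$, and $\ell_i(t)\le n\gamma a/k=\lambda$.

Among the remaining observations, the number of survivors in such a set $\mathcal C_a$ is binomial. For $n\ge4$, its mean is at least $(n-2)a\ge\lambda k/(2\gamma)\ge2k$. Chernoff's bound gives

$$\mathbb P(\Omega_n^c)\le\gamma\,n(n+1)\,e^{-\lambda k/(16\gamma)} .$$

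Under (3.3) this is summable for $\lambda$ large enough. □

**Proof of Lemma 3.8:** Take $\lambda$ from Lemma 3.7, then $\epsilon,\phi,\tau,B$ as in the proofs for Section 3.2, and $\eta>0$. The variable $\int_0^Yh^X$ is standard exponential. All the i.i.d. summands below therefore have finite variance, and the Hsu–Robbins theorem applies to them.

*The term $Wh-h$.* On $\Omega_n$,

$$\|W(h-\phi)\|\le\frac\lambda n\sum_i\int_0^{T_i}|h-\phi|(X_i,t)\,dt ,$$

and the right side converges a.co. to a limit at most $\lambda\epsilon$.

Take the sets $Q_l$ from the proof of Lemma 3.5, and let

$$\Delta_n=\max_l\,\sup_t\,\big|n^{-1}\#\{i:\ X_i\in Q_l,\ T_i\ge t\}-\nu_t(Q_l)\big| .$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\Delta_n\to0$ a.co. A set $Q_l$ with fewer than $k$ survivors at age $t$ has $\nu_t(Q_l)\le k/n+\Delta_n$. So $G_n(\eta)\le\tau\big(\epsilon'+m(k/n+\Delta_n)\big)$. Since $\epsilon'$ is arbitrary, $G_n(\eta)\to0$ a.co.

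*The term $Z$ at late ages.* Now let $W_i'=W_i\mathbf 1_{\{t\le\tau,\ \ell_i(t)\le\lambda\}}$, which is predictable, and split $Z=Z'+Z''$ accordingly. On $\Omega_n$, (3.1) gives

$$\|Z''\|\le\frac\lambda n\sum_i\Big(\delta_i\mathbf 1_{\{T_i>\tau\}}+\int_0^{T_i}\mathbf 1_{\{s>\tau\}}\,h(X_i,s)\,ds\Big).$$

The right side converges a.co. to $2\lambda\|h\mathbf 1_{\{t>\tau\}}\|\le2\lambda\epsilon$.

*The term $Z'$.* Put $u_{i,s}(x,t)=\rho_g(t-s)W_i'(x,s)$. By (3.1),

$$\|u_{i,s}\|\le\lambda/n,\qquad 0\le u_{i,s}\le\|\rho\|_\infty/(kg).$$

Let $Z'_r=\sum_i\int_0^ru_{i,s}\,dM_i(s)$, so that $Z'=Z'_\tau$. For fixed $(x,t)$, this process has finite variation, and the death times are almost surely distinct. The function $\psi(z)=\sqrt{\eta^2+z^2}-\eta$ satisfies $\psi(0)=0$, $|\psi'|\le1$ and $0\le\psi''\le1/\eta$. The chain rule between the jumps and Taylor's formula at the jumps give

$$\psi(Z')\le\sum_i\int\psi'(Z'_{s-})\,u_{i,s}\,dM_i(s)+\frac1{2\eta}\sum_i\delta_i\,u_{i,T_i}^2 .$$

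Integrate against $\nu_t(dx)\,dt$, using $|z|\le\psi(z)+\eta$ and $Z'=0$ for $t>\tau+1$. Fubini's theorem applies pathwise because each $M_i$ has finite variation. We obtain

$$\|Z'\|\le\eta(\tau+1)+N_n+\frac{\lambda\|\rho\|_\infty}{2\eta kg},\qquad N_n=\sum_i\int\theta_i\,dM_i ,$$

where $\theta_i(s)=\iint\psi'(Z'_{s-})\,u_{i,s}\,\nu_t(dx)\,dt$ is predictable and $|\theta_i|\le\lambda/n$. The Burkholder–Davis–Gundy inequality gives $\mathbb EN_n^4\le c_4\lambda^4/n^2$, so $N_n\to0$ a.co.

Combine these bounds with (A.2). For large $n$, outside events whose probabilities are summable,

$$\|Wh-h\|+\|Z\|\le(3\lambda+2)\epsilon+(B\tau+\tau+1)\eta .$$

The right side can be made arbitrarily small by choosing first $\epsilon$ and then $\eta$. □

**Proof of Lemma 3.9:** We work on a line in $\mathcal E$. For $j\ge1$, let $\epsilon_j=4^{-j}$ and $x_j=2\cdot4^{-j}$. Since (3.3) fails, we can choose increasing integers $n_j$ such that

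$$k_{n_j}\le\frac{\epsilon_j\log n_j}{32},\qquad n_j\epsilon_j\ge32,\qquad p_j:=\frac{8k_{n_j}}{n_j\epsilon_j}\le\epsilon_j .$$

With $V,\xi$ independent and uniform on $[0,1]$, define the distribution as follows:

- with probability $p_j$, $X=x_j$ and $Y=3+\xi$;
- with probability $\epsilon_j$, $X=x_j+4^{-j}V$ and $Y=V+\xi/n_j^3$, and we say that the individual is in group $j$;
- with the remaining probability, $X=-1$ and $Y=\xi$.

Let $n_j/2<n\le n_j$. The sample has no point at $x_j$ with probability

$$(1-p_j)^n\ge e^{-2p_jn_j}\ge n_j^{-1/2}.$$

Condition on this event. By Chernoff's bound, group $j$ has fewer than $n_j\epsilon_j/4$ members with probability at most $e^{-2}$. Two of its members have values of $V$ within $n_j^{-3}$ of each other with probability at most $1/n_j$. So, with conditional probability at least $1/2$, neither happens.

In that case the members of group $j$ die in increasing order of distance to $x_j$, and all other observations are farther from $x_j$. Each member is therefore the nearest survivor to $x_j$ when it dies. These deaths occur by age 2, so

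$$\int_0^3\widehat h^{x_j}(t)\,dt\ge\frac{n_j\epsilon_j}{4k_n}\ge\frac2{p_j}.$$

Individuals at $x_j$ live beyond age 3. Hence $\|\widehat h\|\ge2$ and $J_n\ge1$. We conclude that

$$\sum_{n_j/2<n\le n_j}\mathbb P(J_n\ge1)\ge\frac{\sqrt{n_j}}4\longrightarrow\infty .\qquad\square$$

### Proofs for Section 4

**Proof of Corollary 4.1:** For (W1) we use the covering argument of Devroye and Wagner ([8]). Split the closed ball of radius $r_n$ around a given survivor into $m_0$ sets of diameter at most $\kappa r_n$, with $m_0$ independent of $n$. If one of them contains $q\ge2$ other survivors, each of these gives the given survivor a weight at most $1/(\kappa(q-1))$. The total weight coming from one set is thus at most $2/\kappa$, and this also holds when $q\le1$. Lemma 5.2(a) gives (W1) with $c=2m_0/\kappa$.

Next, split a ball of probability at least $1-\epsilon$ into $m=O(r_n^{-p})$ Borel sets of diameter at most $\kappa r_n$. Let $q=\lceil1/(\kappa\eta g_n)\rceil$. If $X$ lies in a set containing at least $q$ survivors, its weights sum to one, are at most $\eta g_n$, and are carried by points within distance $r_n$. By Lemma 5.2(b), the probability that $T\ge t$ and this fails is at most $\epsilon+mq/(n+1)=\epsilon+o(1)$. This proves (W2) and (W3), and Theorem 3.2 applies. □

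**Proof of Corollary 4.2:** A survivor who shares a cell with $q\ge1$ other survivors receives weight $1/q$ from each of them. So (W1) holds with $c=1$. Lemma 5.2(b), with $q=\lceil1/(\eta g_n)\rceil$, gives (W3).

Let $D_n(x)=\min_{j\le m_n}d(x,e_j)$, which tends to zero for every $x$. Two points of the same cell at which $D_n\le\eta/2$ are within distance $\eta$ of each other. Apply Lemma 5.2(b) with $q=1$, and (W1) with $u=\mathbf 1_{\{D_n>\eta/2\}}$. The expression in (W2) is then at most

$$\frac{m_n}{n+1}+2\,\mathbb P\big(D_n(X)>\eta/2\big)\longrightarrow0 .$$

Theorem 3.2 concludes the proof. □
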